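\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Proving Neural Collapse of Normalized BCE and CE Losses\\ with One Tangent Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-entropy (CE) and binary cross-entropy (BCE) are two standard losses for training classifiers on normalized features. Li et al.\ recently showed that, for every scale factor and with a free bias for each class, both losses are minimized exactly at neural collapse, and they determined the optimal BCE bias. In this paper, we give one short proof for the two losses. We bound the loss of a sample by its tangent plane at the collapsed decision scores. When this bound is averaged over the classes, the biases cancel and a sum of squares remains. The minimum value and all the minimizers can be read from that sum, with no auxiliary constant to optimize and no analysis of critical points or eigenvalues. We also derive the accompanying convergence theorems in a few lines, from the fact that the gradient of either loss is bounded by twice the loss.
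\end{abstract}

\section{Introduction}

In supervised learning, the loss used to train a classifier also decides the geometry of the learned features. The best known example is \textbf{neural collapse (NC)} \citep{papyan}: the features of each class merge into one point, these points form a regular simplex, or simplex equiangular tight frame (ETF), and the classifier vectors align with them.

\citet{li26a} studied NC when the features and classifier vectors have unit length, their inner products are multiplied by a scale factor $\gamma$, and each class has a free bias. Their Theorems 1 and 2 give the minima of the cross-entropy (CE) and binary cross-entropy (BCE) losses and describe all the minimizers. Their Theorems 5 and 6 show that training slows down when $\gamma$ is very small or very large.

The proof of the minima treats the two losses separately, with three lemmas for each. It introduces five auxiliary constants, whose values are recovered afterwards from equality and stationarity conditions. In this paper, we start from the answer instead. The decision scores at NC are explicit, so one can take the tangent plane of the loss there, and nothing is left to choose. The contributions are as follows.

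\begin{itemize}
\item We prove the two theorems on the minima together, with their equality cases, for all $\gamma>0$, all $d\ge K-1$, and arbitrary biases. The only inequality used is Jensen's, applied once to each logarithm in the loss. The rest is the completion of a square.
\item The same lines explain the optimal BCE bias, bound the deviation from NC by the excess loss, and cover classes of unequal sizes when the loss is averaged class by class.
\item We prove the two convergence theorems from one gradient bound, without limit lemmas or a term-by-term expansion of the update.
\end{itemize}

Theorems \ref{thm:ce}, \ref{thm:bce}, \ref{thm:rate-ce} and \ref{thm:rate-bce} are due to \citet{li26a}, whose numbering we keep. The extension of the first two to unequal class sizes is due to \citet{li26b}. Our contribution is the shorter argument, which relies on no result of either paper.

\section{Related Works}

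\textbf{Minima of CE.}\quad
Simplex minimizers under norm constraints were found by \citet{ew}, \citet{lu}, \citet{fang}, \citet{graf} and \citet{yaras}. The shortest earlier proof that we know is that of Lu and Steinerberger, for one sample per class and no biases. It applies Jensen's inequality in two successive stages, bounds a bilinear form through the spectrum of a Kronecker product, and then works back through the equality conditions. Here one tangent plane replaces the two stages, and a sum of squares replaces the spectral argument and displays its own equality case.

\textbf{Minima of BCE.}\quad
\citet{li25} obtained NC for BCE with weight decay, before the normalized results of \citet{li26a,li26b}. For the related sigmoid contrastive loss with one fixed bias, \citet{lee24} used Jensen's inequality to reduce the problem to a one-parameter family of configurations, and \citet{lee25} gave conditions under which the ETF is optimal. Our argument handles $K$ free biases and involves no reduced minimization problem.

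\textbf{Affine bounds and squares.}\quad
Our ingredients have clear precedents. \citet{zhu} bounded CE below by a family of affine functions and then used the AM--GM inequality, and \citet{li26a} follow this scheme for both losses. Our tangent plane is one member of their family, and our square is a form of their AM--GM step. The non-negativity of that square is, in the contrastive setting, the inequality between mean positive and negative similarities of \citet{lee25}. NC for a linear loss was also proved by \citet{zhou}. The saving here comes from fixing the point of tangency first, from writing the two tangent planes in the same form, and from a symmetry argument that gives the angles and the biases at once. Bounding the derivative of the logistic loss by the loss itself is a standard device \citep{ji}.

\section{Preliminaries}

There are $K\ge2$ classes, and class $k$ has $n_k\ge1$ samples. In the unconstrained feature model, the variables are the unit feature vectors $\bm h_i^{(k)}\in\mathbb R^d$, collected in $\bm H$, the unit classifier vectors $\bm w_j\in\mathbb R^d$, which are the rows of $\bm W$, and the biases $\bm b\in\mathbb R^K$. For a scale factor $\gamma>0$, the \textbf{decision vector} of a sample is
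\[
\bm z_i^{(k)}=\gamma\bm W\bm h_i^{(k)}-\bm b,
\]
and the numbers $\gamma\bm w_j^\top\bm h_i^{(k)}$ are its \textbf{unbiased decision scores}. We write $\bar{\bm w}=\frac1K\sum_j\bm w_j$ and $\bar b=\frac1K\sum_jb_j$.

\subsection{CE and BCE for One Sample}

For a sample of class $k$ with decision vector $\bm z$, the two losses are
\begin{align}
\mathcal L_{\rm ce}(\bm z,k)&=\log\sum_{j=1}^K\e^{z_j}-z_k,\label{eq:ce}\\
\mathcal L_{\rm bce}(\bm z,k)&=\log(1+\e^{-z_k})+\sum_{j\ne k}\log(1+\e^{z_j})
=\sum_{j=1}^K\log(1+\e^{z_j})-z_k.\label{eq:bce}
\end{align}
The predicted probabilities are $\pi_j(\bm z)=\e^{z_j}/\sum_\ell\e^{z_\ell}$ for CE and $\pi_j(\bm z)=\e^{z_j}/(1+\e^{z_j})$ for BCE.

\subsection{CE and BCE on the Dataset}

Let $\E$ denote the average $\frac1K\sum_{k=1}^K\frac1{n_k}\sum_{i=1}^{n_k}$ over the samples. The objective is
\[
f_\mu(\bm W,\bm H,\bm b)=\E\,\mathcal L_\mu\big(\bm z_i^{(k)},k\big),\qquad\mu\in\{\mathrm{ce},\mathrm{bce}\}.
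\]
When all $n_k$ are equal, this is the objective of \citet{li26a}.

\section{Main Theoretical Results}

We first describe the minima of the two losses, and then the speed at which the decision scores can move. The complete proofs are in Appendix \ref{app}.

\subsection{Minima of Normalized BCE and CE}

\begin{theorem}\label{thm:ce}
Let $d\ge K-1$. The minimum of $f_{\rm ce}$ is
\[
f_{\rm ce}^\star=\log\Big(1+(K-1)\e^{-\frac{\gamma K}{K-1}}\Big).
\]
It is attained exactly when, for all $k$, all $i$ and all $j\ne k$,
\begin{equation}\label{eq:nc}
\bm h_i^{(k)}=\bm w_k,\qquad \bm w_j^\top\bm w_k=-\frac1{K-1},\qquad b_j=b_k.
\end{equation}
The common value of the biases is arbitrary.
\end{theorem}

\begin{theorem}\label{thm:bce}
Let $d\ge K-1$, and put
\begin{equation}\label{eq:bstar}
b^\star=-\frac{\gamma}{K-1}+\log\frac{K-2+\sqrt{(K-2)^2+4(K-1)\e^{\frac{\gamma K}{K-1}}}}{2}.
\end{equation}
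The minimum of $f_{\rm bce}$ is
\[
f_{\rm bce}^\star=\log\big(1+\e^{b^\star-\gamma}\big)+(K-1)\log\Big(1+\e^{-\frac{\gamma}{K-1}-b^\star}\Big).
\]
It is attained exactly when Eq.~\eqref{eq:nc} holds and the common value of the biases is $b^\star$.
\end{theorem}

\begin{proof}
Both theorems are proved in Appendix \ref{app:min}.
\end{proof}

\citet{li26a} also write $f_{\rm bce}^\star$ in a second form, obtained by applying $\log(1+\e^t)=t+\log(1+\e^{-t})$ to each logarithm. The proof establishes a stronger statement: in every dimension,
\begin{equation}\label{eq:main}
f_\mu-f_\mu^\star\ \ge\ \frac{\lambda\gamma K}{2}\Big(\E\,\big\|\bm h_i^{(k)}-\bm w_k+\bar{\bm w}\big\|^2+\|\bar{\bm w}\|^2\Big),
\end{equation}
where $\lambda>0$ is the probability that $\pi$ gives to each wrong class at the minimum. Thus a small excess loss forces the features towards their classifier vectors, and the mean classifier vector towards zero.

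\textbf{The classifier biases.}\quad
The biases drop out of Eq.~\eqref{eq:main} because the $K$ predicted probabilities at the point of tangency sum to one. Softmax has this property for every bias. The $K$ Sigmoids have it for exactly one common bias, namely $b^\star$. This accounts for the difference between the two theorems.

\subsection{Convergence of Normalized CE and BCE}

We use the two critical conditions (CC) of \citet{li26a}, expressed through margins. Both minima below run over all $k$, all $i$ and all $j\ne k$.

\begin{definition}
\textbf{CC I} holds if $m_{\rm I}=\min\,(\bm w_k-\bm w_j)^\top\bm h_i^{(k)}$ is positive.
\end{definition}

\begin{definition}
\textbf{CC II} holds if $m_{\rm II}=\min\big\{\bm w_k^\top\bm h_i^{(k)},\,-\bm w_j^\top\bm h_i^{(k)}\big\}$ is positive.
\end{definition}

The term ``convergence rate'' is given its meaning in the proofs of \citet{li26a}, and we adopt that meaning. Fix $(\bm W,\bm H,\bm b)$ and a learning rate $\eta>0$, and take one gradient step,
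\[
\hat{\bm w}_j=\bm w_j-\eta\nabla_{\bm w_j}f_\mu,\qquad
\hat{\bm h}_i^{(k)}=\bm h_i^{(k)}-\eta\nabla_{\bm h_i^{(k)}}f_\mu .
\]
The optimal unbiased scores are proportional to $\gamma$, so the \textbf{rate} is the largest change of an unbiased score divided by $\gamma$:
\[
\rho_\mu(\gamma)=\max_{j,k,i}\big|\hat{\bm w}_j^\top\hat{\bm h}_i^{(k)}-\bm w_j^\top\bm h_i^{(k)}\big|.
\]

\begin{theorem}\label{thm:rate-ce}
(1) As $\gamma\to0$, $\rho_{\rm ce}(\gamma)=O(\gamma)$.
(2) Under CC I, as $\gamma\to\infty$, $\rho_{\rm ce}(\gamma)=O(\gamma\e^{-m_{\rm I}\gamma})$.
\end{theorem}

\begin{theorem}\label{thm:rate-bce}
(1) As $\gamma\to0$, $\rho_{\rm bce}(\gamma)=O(\gamma)$.
(2) Under CC II, as $\gamma\to\infty$, $\rho_{\rm bce}(\gamma)=O(\gamma\e^{-m_{\rm II}\gamma})$.
\end{theorem}

\begin{proof}
Both theorems are proved in Appendix \ref{app:rate}.
\end{proof}

These theorems concern a single step. The same gradient bound also controls the number of steps.

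\begin{corollary}\label{cor}
Run gradient descent on $(\bm W,\bm H,\bm b)$ with learning rate $\eta$, replacing each feature and classifier vector by a nearest unit vector after every step. Let $f_0$ be the initial loss.

(1) Changing a cosine $\bm w_j^\top\bm h_i^{(k)}$ by $\delta$ takes at least $\delta/(4K\eta\gamma)$ steps.

(2) If $\gamma\ge1$, no cosine changes by more than $1/\gamma$ within the first $T=1/(40\eta\gamma^2f_0)$ steps. For a fixed starting point satisfying CC I (for CE) or CC II (for BCE) with margin $m$, we have $T=\Omega(\e^{m\gamma}/\gamma^2)$.
\end{corollary}

\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

\section{Discussion, Limitation, and Future Work}

\textbf{The constant $\lambda$.}\quad
With $a=\e^{\gamma K/(K-1)}$, the constant in Eq.~\eqref{eq:main} is $1/(a+K-1)$ for CE. For BCE it is asymptotic to $1/\sqrt{(K-1)a}$ as $\gamma\to\infty$. For large $\gamma$, a given excess loss therefore yields a much tighter bound for BCE. This does not by itself prove that BCE trains faster.

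\textbf{Rates.}\quad
Like the estimates in \citet{li26a}, Theorems \ref{thm:rate-ce} and \ref{thm:rate-bce} bound the speed from above. We do not claim matching lower bounds, nor that gradient descent reaches NC.

\textbf{Other settings.}\quad
For $d<K-1$, Eq.~\eqref{eq:main} remains true, but $f_\mu^\star$ is not attained. If the classes have unequal weights in the objective, the biases no longer cancel, and a different point of tangency would be needed.

\section{Conclusions}

At the collapsed decision scores, CE and BCE have tangent planes of the same form, and the average of these planes over the classes is the minimum loss plus a sum of squares. This proves NC for both losses and identifies their optimal biases. Their slow convergence at extreme scale factors follows from a single bound on the gradient.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorems}\label{app}

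\subsection{Basics}

We need only the strict convexity of the exponential function, in the following form.

\begin{lemma}[Jensen's inequality]\label{lem:jensen}
If $q_1,\dots,q_r>0$ sum to one, then $\log\sum_jq_j\e^{t_j}\ge\sum_jq_jt_j$ for all real $t_1,\dots,t_r$. Equality holds if and only if all the $t_j$ are equal.
\end{lemma}

\subsection{Proof of Theorems \ref{thm:ce} and \ref{thm:bce}}\label{app:min}

\begin{proof}
\textbf{The point of tangency.}
Let $\beta=0$ for CE and $\beta=b^\star$ for BCE. For a class $k$, define $\bm u=\bm u^{(k)}$ by
\[
u_k=\gamma-\beta,\qquad u_j=-\frac{\gamma}{K-1}-\beta\quad(j\ne k).
\]
Then $\mathcal L_\mu(\bm u,k)=f_\mu^\star$. The probabilities $p_j=\pi_j(\bm u)$ with $j\ne k$ have a common value $\lambda>0$, independent of $k$, and
\begin{equation}\label{eq:sum}
\textstyle\sum_jp_j=1.
\end{equation}
For CE this is automatic. For BCE, put $x=\e^{b^\star+\gamma/(K-1)}$ and $a=\e^{\gamma K/(K-1)}$, so that $\lambda=1/(1+x)$ and $1-p_k=x/(x+a)$. Then Eq.~\eqref{eq:sum} reads $x^2-(K-2)x-(K-1)a=0$, and Eq.~\eqref{eq:bstar} says that $x$ is the positive root.

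\textbf{The tangent plane.}
Take a sample of class $k$ with feature $\bm h$ and decision vector $\bm z$, and put $\bm v=\bm z-\bm u$. By Eqs.~\eqref{eq:ce} and \eqref{eq:bce},
\[
\mathcal L_\mu(\bm z,k)-f_\mu^\star=
\begin{cases}
\log\sum_jp_j\e^{v_j}-v_k&\text{for CE},\\[2pt]
\sum_j\log\big(1-p_j+p_j\e^{v_j}\big)-v_k&\text{for BCE}.
\end{cases}
\]
Apply Lemma \ref{lem:jensen} to each logarithm. In both cases, using Eq.~\eqref{eq:sum} and $\sum_j(u_k-u_j)=\gamma K$, we get
\begin{equation}\label{eq:tangent}
\begin{aligned}
\mathcal L_\mu(\bm z,k)-f_\mu^\star
&\ge\sum_jp_jv_j-v_k=\lambda\sum_j(v_j-v_k)\\
&=\lambda K\Big[\gamma-\gamma(\bm w_k-\bar{\bm w})^\top\bm h+b_k-\bar b\Big].
\end{aligned}
\end{equation}
Equality holds if and only if all the $v_j$ are equal (for CE), or all are zero (for BCE).

\textbf{The square.}
Average over the samples. The biases cancel, because $\E\,b_k=\bar b$. Since $\|\bm h\|=1$ and $\E\|\bm w_k-\bar{\bm w}\|^2=1-\|\bar{\bm w}\|^2$,
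\[
f_\mu-f_\mu^\star\ \ge\ \lambda\gamma K\,\E\big[1-(\bm w_k-\bar{\bm w})^\top\bm h\big]
=\frac{\lambda\gamma K}{2}\Big(\E\|\bm h-\bm w_k+\bar{\bm w}\|^2+\|\bar{\bm w}\|^2\Big)\ \ge\ 0.
\]
This is Eq.~\eqref{eq:main}, and it proves the lower bounds.

\textbf{Equality.}
Suppose $f_\mu=f_\mu^\star$. The squares vanish, so $\bar{\bm w}=\bm0$ and $\bm h_i^{(k)}=\bm w_k$. Moreover, Eq.~\eqref{eq:tangent} is an equality for every sample. Hence $v_j=v_k$ for $j\ne k$, that is,
\[
\gamma\Big(\bm w_j^\top\bm w_k+\frac1{K-1}\Big)=b_j-b_k .
\]
The left side is symmetric in $j$ and $k$, and the right side is antisymmetric, so both are zero. This gives Eq.~\eqref{eq:nc}. For BCE, we also have $0=v_k=b^\star-b_k$.

Conversely, under the stated conditions, $\bm z_i^{(k)}=\bm u^{(k)}$ for BCE. For CE the two vectors differ by a multiple of the all-one vector, which does not change the loss. So $f_\mu=f_\mu^\star$. The conditions can be met whenever $d\ge K-1$: the $K$ standard basis vectors of $\mathbb R^K$, centered at their mean and normalized, span a space of dimension $K-1$ and have pairwise inner products $-1/(K-1)$.
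\end{proof}

\subsection{Proof of Theorems \ref{thm:rate-ce} and \ref{thm:rate-bce}}\label{app:rate}

\begin{proof}
Let $\bm g=\nabla_{\bm z}\mathcal L_\mu(\bm z,k)$, so that $g_k=\pi_k-1$ and $g_j=\pi_j$ for $j\ne k$. For CE, $\|\bm g\|_1=2(1-\e^{-\mathcal L_{\rm ce}})$. For BCE, $|g_j|=1-\e^{-\ell_j}$, where $\ell_j$ is the term containing $z_j$ in the first form of Eq.~\eqref{eq:bce}. As $1-\e^{-t}\le\min\{1,t\}$, both losses satisfy
\begin{equation}\label{eq:self}
\|\bm g\|_1\le\min\{K,2\mathcal L_\mu\},\qquad\text{hence}\qquad G:=\E\|\bm g\|_1\le\min\{K,2f_\mu\}.
\end{equation}
The gradients $\nabla_{\bm w_j}f_\mu=\gamma\,\E[g_j\bm h]$ and $\nabla_{\bm h_i^{(k)}}f_\mu=\frac{\gamma}{Kn_k}\sum_jg_j\bm w_j$ have norm at most $\gamma G$. Therefore
\[
\rho_\mu(\gamma)\le2\eta\gamma G+(\eta\gamma G)^2 .
\]
The bound $G\le K$ gives part (1) of both theorems. For part (2), let $m=m_{\rm I}$ for CE and $m=m_{\rm II}$ for BCE. Applying $\log(1+t)\le t$ to $\mathcal L_{\rm ce}=\log(1+\sum_{j\ne k}\e^{z_j-z_k})$, or to each $\ell_j$, gives
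\begin{equation}\label{eq:small}
f_\mu\le K\e^{2\|\bm b\|_\infty-m\gamma}.
\end{equation}
Now use $G\le2f_\mu$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}\label{app:cor}

\begin{proof}
Passing to a nearest unit vector at most doubles the distance from the old unit vector. So one step moves each vector by at most $2\eta\gamma G$, each cosine by at most $4\eta\gamma G$, and each bias by at most $\eta G$. With $G\le K$, this proves (1).

For (2), let $f_t$ be the loss after $t$ steps. Since $\gamma\ge1$ and $G\le2f_t$, the next step moves each entry of each decision vector by at most $10\eta\gamma^2f_t$. By Eq.~\eqref{eq:self}, $\|\nabla_{\bm z}\log\mathcal L_\mu\|_1\le2$ everywhere. Thus $f_{t+1}\le f_t\exp(20\eta\gamma^2f_t)$, and $\e^{-s}\ge1-s$ gives
\[
1/f_{t+1}\ge1/f_t-20\eta\gamma^2.
\]
Hence $f_t\le2f_0$ for $t\le T$, and during these steps a cosine moves by at most $16\eta\gamma f_0T<1/\gamma$ in total. The estimate of $T$ follows from Eq.~\eqref{eq:small}.
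\end{proof}

\end{document}
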